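# Dimension-Free Non-Singularity and Zero-Column Optimality for Nonnegative Burer–Monteiro Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonnegative Burer–Monteiro model for grouping $n$ points into $s$ clusters satisfies Robinson's constraint qualification and a local non-singularity condition. It violates both the global non-singularity condition and the extended relaxed constant rank constraint qualification. We ask how large these two violations are and what they cost. For the first, the origin is the only infeasible stationary point. The local condition holds exactly for the radii $B<\sqrt n$, with modulus $\sqrt{(1-1/s)(1-B^2/n)}$, and a global error bound holds with constant $\pi/\sqrt2$. For the second, we consider general linearly constrained nonnegative factorizations under Robinson's condition. If the rank condition fails by $\Delta$ dimensions at a local minimizer, then $\Delta+1$ zero columns guarantee global optimality, and $\Delta$ do not. In clustering, a local minimizer with two zero columns is globally optimal. With one zero column it can be suboptimal, but only by a factor of at most $5$, or $3$ if it represents a partition. With none it can be arbitrarily bad.

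## 1. Introduction

This report measures the failure of two constraint qualifications (CQs) in a factorized clustering model and determines the consequences. We work with problems of the form

$$
\min_{V\in\mathcal X}\ f(V):=\langle D,VV^\top\rangle\quad\text{s.t.}\quad g(V):=\mathcal A(VV^\top)-b=0, \tag{P0}
$$

where $D$ is symmetric, $\mathcal A$ maps symmetric $n\times n$ matrices linearly into $\mathbb R^m$, $s>0$, and

$$
\mathcal X:=\{V\in\mathbb R^{n\times r}:V\ge0,\ \|V\|_F^2\le s\}.
$$

We call $r$ the width and denote the feasible set by $\mathcal K$. Let $f^*$ be the infimum of $f$ over the feasible matrices of *all* widths. This is the value of the associated completely positive program.

Our main case is the clustering model

$$
\min_{V\in\mathcal X}\ \langle D,VV^\top\rangle\quad\text{s.t.}\quad g(V):=VV^\top e-e=0. \tag{P1}
$$

Here $D_{il}=\|z_i-z_l\|^2$ for points $z_1,\dots,z_n$ in a Euclidean space, $e$ is the all-ones vector, and $s$ is an integer with $2\le s\le\min\{n,r\}$. A partition of $[n]$ into nonempty sets $C_1,\dots,C_s$ has a *partition factor*, whose columns are the vectors $\mathbf 1_{C_j}/\sqrt{|C_j|}$ followed by $r-s$ zero columns. This factor is feasible, and its objective value is twice the $k$-means cost of the partition.

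Model (P1) arises from the relaxation of Peng and Wei [12] through a nonnegative factorization [6, 10]. Sahin et al. [14] solve it by an augmented Lagrangian method and argue for a non-singularity condition under additional assumptions on the iterates. Zuo et al. [19, Section 4] prove Robinson's CQ at every feasible point and deduce local non-singularity by compactness. Their argument gives no values for the two constants in that condition, although the method of [20] uses both to set its penalty parameter and to restrict its starting point. They also show that global non-singularity fails at the origin, and that the rank condition of Xiao et al. [15] fails at every partition factor.

Zero columns are a classical certificate of global optimality. Burer and Monteiro [6] show that one zero column suffices at a local minimizer when the factor has no sign constraint and the constraint gradients are independent. Haeffele and Vidal [8] reach the same conclusion for a class that includes nonnegative factors, with a differentiable loss in place of hard constraints on the product. Nonnegativity can create spurious local minimizers [17]. For the variant of (P1) with $\|V\|_F^2=s$, Zhuang et al. [18] prove local convergence under a Gaussian mixture model, and Xu et al. [16] assume a benign landscape for a barrier formulation.

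We give explicit non-singularity constants for (P1), and we show that the failure of the rank condition changes the number of zero columns needed for a certificate. None of our guarantees requires an assumption on the data points.

### Notation

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1_C$ for the indicator vector of $C$. The rows and columns of $V$ are $V_{i:}$ and $V_{:j}$. Inner products and distances between matrices are those of the Frobenius norm, and $\|D\|$ is the operator norm. The Jacobian of $g$ is $J_g$, and a star denotes an adjoint. For a closed convex set $\mathcal C$, the normal and tangent cones are $\mathcal N_{\mathcal C}$ and $\mathcal T_{\mathcal C}$, and $\operatorname{lin}\mathcal T:=\mathcal T\cap(-\mathcal T)$.

Let $\mathcal O:=\mathbb R_+^{n\times r}$. If $V\in\mathcal X$ and $\|V\|_F^2<s$, then $\mathcal X$ and $\mathcal O$ have the same cones at $V$. If $\|V\|_F^2=s$, then

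$$
\mathcal N_{\mathcal X}(V)=\mathcal N_{\mathcal O}(V)+\mathbb R_+V,\qquad
\mathcal T_{\mathcal X}(V)=\{H\in\mathcal T_{\mathcal O}(V):\langle V,H\rangle\le0\}.
$$

## 2. Constraint Qualifications and the Rank Defect

We use four of the conditions compared in [19]. To state them, set

$$
R(V):=\operatorname{dist}\big(J_g(V)^*g(V),-\mathcal N_{\mathcal X}(V)\big).
$$

**(i) Robinson's CQ (RCQ) at $\bar V\in\mathcal K$ [13].** It holds that $J_g(\bar V)\mathcal T_{\mathcal X}(\bar V)=\mathbb R^m$.

**(ii) Extended relaxed constant rank CQ (extended rCRCQ) at $\bar V\in\mathcal K$ [15].** The rank of $J_g$ is constant near $\bar V$. It equals $\dim\big(J_g(V)\operatorname{lin}\mathcal T_{\mathcal X}(V)\big)$ for all $V\in\mathcal X$ near $\bar V$.

**(iii) Global non-singularity condition (GNSC) [11].** For some $\nu>0$, we have $R(V)\ge\nu\|g(V)\|$ on $\mathcal X$.

**(iv) Local non-singularity condition (LNSC) with modulus $\sigma>0$ and radius $B>0$ [20].** We have $R(V)\ge\sigma\|g(V)\|$ whenever $V\in\mathcal X$ and $\|g(V)\|\le B$.

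We measure the failure of (ii) by the *rank defect*

$$
\Delta(\bar V):=\operatorname{rank}J_g(\bar V)-\dim\big(J_g(\bar V)\operatorname{lin}\mathcal T_{\mathcal X}(\bar V)\big).
$$

It is zero wherever extended rCRCQ holds.

There are three **main results**. Section 3.1 finds all radii for which (P1) satisfies LNSC and gives a dimension-free modulus. Section 3.2 shows that $\Delta+1$ is the exact number of zero columns that certifies global optimality for (P0) under RCQ. Section 4 bounds the cost of a local minimizer of (P1) in terms of its number of zero columns, as shown in Table 1.

| Zero columns | Guarantee | Counterexample |
|---|---|---|
| Two or more | $f(\bar V)=f^*$ | none |
| One | $f(\bar V)\le5f^*$, and $f(\bar V)\le3f^*$ for partition factors | $f(\bar V)\ge\frac{20}{19}f^*$ (Example 3) |
| None | none | unbounded ratio at every width (Example 4) |

*Table 1. Local minimizers $\bar V$ of the clustering model (P1).*

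## 3. Gaps between the conditions

We first quantify the gap between LNSC and GNSC for (P1). We then turn to the gap between RCQ and extended rCRCQ for the general problem (P0).

### 3.1. The gap between LNSC and GNSC

Consider (P1), fix $V\in\mathcal X$, and abbreviate

$$
c:=V^\top e,\qquad d:=Vc,\qquad g:=g(V)=d-e,\qquad G:=J_g(V)^*g=gc^\top+e(V^\top g)^\top .
$$

Then $c\ge0$, $d\ge0$ and $e^\top d=\|c\|^2$. Direct computation gives

$$
Gc=\|c\|^2g+(g^\top d)e,\qquad
\langle G,\operatorname{Diag}(g)V\rangle=\sum_i d_ig_i^2+\|V^\top g\|^2. \tag{3.1}
$$

Let $R_0:=\operatorname{dist}(G,-\mathcal N_{\mathcal O}(V))$ be the residual without the ball constraint. By polarity,

$$
-\langle G,H\rangle\le R_0\|H\|_F,\qquad\forall H\in\mathcal T_{\mathcal O}(V). \tag{3.2}
$$

We apply (3.2) to row scalings and to nonnegative rank-one directions. These adapt the directions used at feasible points in [19, Section 4]. The first lemma bounds the effect of the ball constraint.

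**Lemma 3.1.** *It holds that $R(V)^2\ge(1-1/s)R_0^2$.*

*Proof.* We may assume $\|V\|_F^2=s$, since otherwise $R(V)=R_0$. Define $\hat G_{ij}:=G_{ij}$ if $V_{ij}>0$, and $\hat G_{ij}:=\min\{G_{ij},0\}$ otherwise. Then

$$
R_0=\|\hat G\|_F,\qquad R(V)=\min_{\mu\ge0}\|\hat G+\mu V\|_F,\qquad \langle\hat G,V\rangle=\langle G,V\rangle=2g^\top d .
$$

If $g^\top d\ge0$, then $R(V)=R_0$. Otherwise,

$$
R(V)^2=R_0^2-4(g^\top d)^2/s,
$$

and $e^\top g=g^\top d-\|g\|^2\le g^\top d<0$. Taking $H=ec^\top\ge0$ in (3.2) and using (3.1), we obtain

$$
\sqrt n\,\|c\|\,R_0\ge-\|c\|^2e^\top g-n\,g^\top d\ge(\|c\|^2+n)|g^\top d|\ge2\sqrt n\,\|c\|\,|g^\top d| .
$$

Since $c\ne0$, this gives $4(g^\top d)^2\le R_0^2$, and the claim follows. ∎

**Lemma 3.2.** *It holds that $R_0^2\ge(1-\|g\|^2/n)\|g\|^2$.*

*Proof.* We may assume $0<\|g\|^2<n$, so that $c\neq0$. Put

$$
\theta:=1-\frac{\|g\|^2}{n},\qquad t:=\frac{\|c\|^2}{n},\qquad \beta:=\frac{g^\top d}{\|c\|^2}.
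$$

We have $e^\top g=n(t-1)$, $\|g\|^2=g^\top d-e^\top g$ and $\|g\|^2\ge(e^\top g)^2/n$. Hence

$$
0<\theta=t(1-\beta)\le t(2-t), \tag{3.3}
$$

and in particular $\beta<1$.

Let $q_i:=\max\{-g_i,0\}$ and $L:=\sum_i\max\{d_i,1\}g_i^2$, so that $L\ge\|g\|^2\ge\|q\|^2$. Define $H\in\mathcal T_{\mathcal O}(V)$ by

$$
H_{i:}:=-g_iV_{i:}+\frac{q_i^2}{\|c\|^2}\,c^\top .
$$

When $d_i<1$, we have $d_i+q_i=1$, and therefore $\sum_i(d_ig_i^2+q_i^3)=L$. The Cauchy–Schwarz inequality gives $\|V^\top g\|^2\ge(g^\top Vc)^2/\|c\|^2=nt\beta^2$. Thus (3.1) yields

$$
-\langle G,H\rangle=L-\beta\|q\|^2+\|V^\top g\|^2\ge L-\beta\|q\|^2+nt\beta^2. \tag{3.4}
$$

Next we bound $\|H\|_F$. Since $0\le V_{ij}\le c_j$, we have $\|V_{i:}\|^2\le d_i$. If $d_i\ge1$, then $\|H_{i:}\|^2\le d_ig_i^2$. If $d_i<1$, then

$$
\|H_{i:}\|^2\le q_i^2\Big(d_i+\frac{2q_id_i+q_i^2}{\|c\|^2}\Big)=g_i^2\Big(d_i+\frac{1-d_i^2}{\|c\|^2}\Big).
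$$

Consequently,

$$
\|H\|_F^2\le\kappa L,\qquad\text{where }\kappa:=\max_{x\in[0,1]}\Big\{x+\frac{1-x^2}{\|c\|^2}\Big\}\ge1 . \tag{3.5}
$$

For $0<\alpha\le\|c\|^2/2$, the inequality $x\le(\alpha+x^2/\alpha)/2$ shows that $\kappa\le(\alpha+1/\alpha)/2$. We may take $\alpha=t$ because $n\ge2$, and we may take $\alpha=1/2$ if $\|c\|\ge1$. This gives

$$
\kappa\le\frac{t^2+1}{2t},\qquad\text{and}\qquad \kappa\le\frac54\ \text{ if }\|c\|\ge1. \tag{3.6}
$$

Suppose first that $\beta\le0$. By (3.2), (3.4) and (3.5), we have $\kappa R_0^2\ge L\ge\|g\|^2$. By (3.3) and (3.6),

$$
\kappa\theta\le\tfrac12(t^2+1)(2-t)=1-\tfrac12t(1-t)^2\le1 .
$$

Hence $R_0^2\ge\theta\|g\|^2$.

Now suppose that $\beta>0$. Then some $d_i$ exceeds $1$, so $\|c\|>1$. From (3.2), (3.4) and (3.5) we get $R_0\sqrt{\kappa L}\ge(1-\beta)L+nt\beta^2$. Squaring, dividing by $L$ and using $L\ge n(1-\theta)$ gives

$$
\kappa R_0^2\ge n(1-\beta)\big[(1-\beta)(1-\theta)+2t\beta^2\big].
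$$

Since $\kappa\theta\|g\|^2=n(1-\beta)\kappa t(1-\theta)$, it suffices to prove $(\kappa t-1+\beta)(1-\theta)\le2t\beta^2$. Substituting $\theta=t(1-\beta)$ gives the identity

$$
(t-1+\beta)(1-\theta)=t\beta^2-(1-\beta)(1-t)^2 .
$$

As $0<1-\theta<1$, it therefore suffices to prove

$$
(\kappa-1)t\le t\beta^2+(1-\beta)(1-t)^2 .
$$

If $\beta\ge1/2$, then (3.6) gives $\kappa-1\le1/4\le\beta^2$. If $\beta<1/2$, then (3.6) gives $(\kappa-1)t\le(1-t)^2/2\le(1-\beta)(1-t)^2$. The required inequality holds in both cases. ∎

**Proposition 3.3.** *For the constraints of (P1), every $V\in\mathcal X$ satisfies*

$$
R(V)\ \ge\ \sqrt{\Big(1-\frac1s\Big)\max\Big\{1-\frac{\|g(V)\|^2}{n},\,0\Big\}}\ \|g(V)\|. \tag{3.7}
$$

*Moreover:*

1. *LNSC holds with radius $B$ if and only if $B<\sqrt n$. In that case $\sigma=\sqrt{(1-1/s)(1-B^2/n)}$ is a valid modulus.*
2. *The origin is the only $V\in\mathcal X$ with $R(V)=0$ and $g(V)\ne0$.*
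3. *Every $V\in\mathcal X$ satisfies*
$$
\operatorname{dist}(V,\mathcal K)\le\frac\pi2\sqrt{\frac{s}{s-1}}\,\|g(V)\|\le\frac{\pi}{\sqrt2}\,\|g(V)\|.
$$

*Proof.* Inequality (3.7) follows from Lemmas 3.1 and 3.2. Together with $R(0)=0$ and $\|g(0)\|=\sqrt n$, it proves (1).

For (2), let $R(V)=0$. Then $R_0=0$ by Lemma 3.1, and so $G\ge0$. Taking $H=-\operatorname{Diag}(g)V$ in (3.2) and using (3.1) gives $V^\top g=0$ and $d_i\in\{0,1\}$ for all $i$. Thus $g\le0$ and $G=gc^\top$. If $g\ne0$, then $G\ge0$ forces $c=0$, that is, $V=0$.

For (3), we use the standard passage from a slope bound to an error bound; compare [1, 3]. Two nonnegative matrices in $\mathcal X$ are at distance at most $\sqrt{2s}\le\sqrt{2n}$. Since $\sqrt2<\pi/2$, this settles the case $\|g(V)\|\ge\sqrt n$. Otherwise, fix $\gamma>\sqrt{s/(s-1)}$ and define

$$
\psi(U):=\gamma\sqrt n\,\arcsin\big(\min\{1,\|g(U)\|/\sqrt n\}\big).
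$$

Let $W$ minimize $\psi(U)+\|U-V\|_F$ over the compact set $\mathcal X$. Then $\psi(W)+\|W-V\|_F\le\psi(V)$, and so $\|g(W)\|<\sqrt n$. If $g(W)\ne0$, then $\psi$ is smooth near $W$, and first-order optimality gives

$$
1\ge\operatorname{dist}\big(\nabla\psi(W),-\mathcal N_{\mathcal X}(W)\big)=\frac{\gamma R(W)}{\|g(W)\|\sqrt{1-\|g(W)\|^2/n}} .
$$

The right-hand side exceeds $1$ by (3.7), a contradiction. Hence $W\in\mathcal K$ and $\operatorname{dist}(V,\mathcal K)\le\psi(V)\le\frac\pi2\gamma\|g(V)\|$. Letting $\gamma$ decrease to $\sqrt{s/(s-1)}$ proves (3). ∎

In particular, $(\sigma,B)=(1/2,\sqrt{n/2})$ is valid for all admissible $n$, $r$ and $s$. Also, $f$ is $2\sqrt s\,\|D\|$-Lipschitz on $\mathcal X$. Part (3) therefore shows that $f+\rho\|g\|$ has the same global minimizers on $\mathcal X$ as (P1) whenever $\rho>\pi\sqrt{2s}\,\|D\|$.

**Example 1.** Here we show that no modulus above $2$ is valid when $s\ge3$, however small the radius. Let the nonzero columns of $V$ be $\lambda\mathbf 1_{\{1\}}$ and $\mathbf 1_{\{2,\dots,n\}}/\sqrt{n-1}$, where $1<\lambda<\sqrt2$. The ball constraint is inactive, $g=(\lambda^2-1)\mathbf 1_{\{1\}}$, and $G\ge0$. On the support of $V$, the only nonzero entry of $G$ is $G_{11}=2\lambda g_1$. Hence $R(V)=2\lambda\|g\|$, and we let $\lambda\downarrow1$. For $s\ge3$ and $B\le\sqrt{n/2}$, the best modulus thus lies in $[1/2,2]$, whatever the size of the problem.

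### 3.2. The gap between RCQ and extended rCRCQ

We now consider (P0). For $\bar V\in\mathcal K$, define $S=S(y,\mu):=D-\mathcal A^*y+\mu I$ and the multiplier set

$$
\mathcal M:=\big\{(y,\mu):\ \mu\ge0,\ \ \mu(s-\|\bar V\|_F^2)=0,\ \ S\bar V\ge0,\ \ \langle S\bar V,\bar V\rangle=0\big\}.
$$

For $(y,\mu)\in\mathcal M$, the matrix $S\bar V$ vanishes on the support of $\bar V$, and $f(\bar V)=b^\top y-\mu s$. Hence every feasible $V$, of any width, satisfies

$$
f(V)-f(\bar V)=\langle S,VV^\top\rangle+\mu(s-\|V\|_F^2)\ \ge\ \sum_jV_{:j}^\top SV_{:j}. \tag{3.8}
$$

We use two classical facts about a local minimizer of a twice continuously differentiable nonlinear program at which the Mangasarian–Fromovitz CQ holds. First, the set of Lagrange multipliers is nonempty and compact [7]. Second, for each critical direction, some multiplier makes the Hessian of the Lagrangian nonnegative along that direction [5]. A direction is critical if it satisfies the linearized equality and active inequality constraints and the derivative of the objective vanishes along it. The multiplier may have to depend on the direction [2].

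**Lemma 3.4.** *Let $\bar V$ be a local minimizer of (P0) that satisfies RCQ and has at least $k\ge1$ zero columns. Then $\mathcal M$ is a nonempty compact convex set of dimension at most $\Delta(\bar V)$. For any $u_1,\dots,u_k\in\mathbb R^n_+$, there is $(y,\mu)\in\mathcal M$ with $u_l^\top S(y,\mu)u_l\ge0$ for all $l\in[k]$.*

*Proof.* Regard $V\ge0$ and $\|V\|_F^2\le s$ as explicit inequalities. Choose $V^\circ$ satisfying all of them strictly, and put $W:=V^\circ-\bar V$. By convexity, $W$ satisfies the linearized active inequalities strictly. By RCQ, $J_g(\bar V)$ is onto, and some $W'\in\mathcal T_{\mathcal X}(\bar V)$ satisfies $J_g(\bar V)[W+W']=0$. The direction $W+W'$ verifies the Mangasarian–Fromovitz CQ. The Lagrange multipliers are the triples $(y,\mu,2S\bar V)$ with $(y,\mu)\in\mathcal M$. Thus the convex set $\mathcal M$ is nonempty and compact.

Let $(y,\mu)\in\mathcal M$ and $H\in\operatorname{lin}\mathcal T_{\mathcal X}(\bar V)$. Then $H$ vanishes outside the support of $\bar V$, and $\mu\langle\bar V,H\rangle=0$. Therefore

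$$
0=2\langle S\bar V,H\rangle=2\langle D\bar V,H\rangle-\langle y,J_g(\bar V)[H]\rangle .
$$

Since $J_g(\bar V)$ has rank $m$, these equations confine $y$ to an affine space of dimension $\Delta(\bar V)$. As $\mu=(b^\top y-f(\bar V))/s$, we get $\dim\mathcal M\le\Delta(\bar V)$.

Finally, let $\lambda\in\mathbb R^k$ be a probability vector. Form $H$ by placing the vectors $\sqrt{\lambda_l}\,u_l$ in the positions of $k$ zero columns of $\bar V$, with zeros elsewhere. Then $H\ge0$ and $H\bar V^\top=0$, so $H$ is critical. The Hessian of the Lagrangian along $H$ equals $2\sum_l\lambda_lu_l^\top Su_l$. This expression is affine in $\lambda$ and affine in $(y,\mu)$, so the minimax theorem gives

$$
\max_{(y,\mu)\in\mathcal M}\ \min_{l\in[k]}u_l^\top Su_l=\min_\lambda\ \max_{(y,\mu)\in\mathcal M}\ \sum_l\lambda_lu_l^\top Su_l\ge0 .
$$

This is the last assertion. ∎

**Proposition 3.5.** *Let $\bar V$ be a local minimizer of (P0) that satisfies RCQ. If $\bar V$ has at least $\Delta(\bar V)+1$ zero columns, then $f(\bar V)=f^*$. In particular, one zero column suffices when extended rCRCQ also holds at $\bar V$.*

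*Proof.* For $u\in\mathbb R^n_+$, let $\mathcal M_u:=\{(y,\mu)\in\mathcal M:u^\top Su\ge0\}$. By Lemma 3.4, these compact convex sets lie in an affine space of dimension at most $\Delta(\bar V)$, and any $\Delta(\bar V)+1$ of them intersect. By Helly's theorem, they all share a point. For that multiplier, the right-hand side of (3.8) is nonnegative for every feasible $V$ of every width. ∎

The count in Proposition 3.5 cannot be lowered for any value of the defect.

**Example 2.** Given an integer $\Delta\ge0$, set $m=r=\Delta+1$ and $n=s=m+1$. Index the rows by $0,1,\dots,m$, write $Y=VV^\top$, and consider

$$
\min_{V\in\mathcal X}\ Y_{00}\quad\text{s.t.}\quad Y_{00}+Y_{ll}-\sum_{i\in\{0,\dots,m\}\setminus\{l\}}Y_{li}=1,\qquad l\in[m].
$$

Let $\bar V_{01}=1$ and let all other entries be zero. Then $\bar V$ is feasible, has $\Delta$ zero columns, and leaves the ball constraint inactive. Since $(J_g(\bar V)[H])_l=2H_{01}-H_{l1}$, RCQ holds. The space $\operatorname{lin}\mathcal T_{\mathcal X}(\bar V)$ is spanned by $\bar V$, so $\Delta(\bar V)=m-1=\Delta$.

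Let $V$ be feasible and close to $\bar V$. In each column, mark one row that contains a largest entry. The first column marks row $0$, so some row $l\in[m]$ is never marked. Then $V_{lj}\le\sum_{i\ne l}V_{ij}$ for every $j$, and hence $Y_{ll}\le\sum_{i\ne l}Y_{li}$. The $l$th constraint now gives $Y_{00}\ge1=f(\bar V)$, so $\bar V$ is a local minimizer. It is not global even at its own width, because the matrix consisting of a zero row above $I_m$ is feasible and has value $0$.

## 4. Local minimizers of the clustering model

We return to (P1). Let $\bar V\in\mathcal K$, and let $\mathcal W$ be the space of matrices that vanish outside the support of $\bar V$. Zuo et al. [19, Section 4] prove that RCQ holds at every such $\bar V$. They also note the identity

$$
J_g(\bar V)[\operatorname{Diag}(x)\bar V]=(I+\bar V\bar V^\top)x ,
$$

which gives $J_g(\bar V)\mathcal W=\mathbb R^n$. Since $\operatorname{lin}\mathcal T_{\mathcal X}(\bar V)$ has codimension at most one in $\mathcal W$, we obtain

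$$
\Delta(\bar V)\le1 . \tag{4.1}
$$

For a probability vector $u\in\mathbb R^n$, let $\bar z(u):=\sum_iu_iz_i$ and $v(u):=\sum_iu_i\|z_i-\bar z(u)\|^2$. For probability vectors $u$ and $p$, expanding the squares gives

$$
(Du)_i=\|z_i-\bar z(u)\|^2+v(u),\quad u^\top Du=2v(u),\quad (u-p)^\top D(u-p)=-2\|\bar z(u)-\bar z(p)\|^2. \tag{4.2}
$$

In Example 2, the lack of a single zero column leaves no multiplicative guarantee. In (P1), the identities (4.2) limit the loss to a constant factor.

**Proposition 4.1.** *Let $\bar V$ be a local minimizer of (P1).*

1. *If $\bar V$ has at least two zero columns, then $f(\bar V)=f^*$.*
2. *If $\bar V$ has a zero column, then $f(\bar V)\le5f^*$.*
3. *If $\bar V$ is a partition factor with a zero column, then $f(\bar V)\le3f^*$.*

*Proof.* Part (1) follows from Proposition 3.5 and (4.1).

Assume that $\bar V$ has a zero column. By Lemma 3.4 and (4.1), $\mathcal M$ is a point or a segment. If it is a point, then Lemma 3.4 gives $u^\top Su\ge0$ for all $u\ge0$, and (3.8) gives $f(\bar V)=f^*\ge0$. We may therefore assume that $\mathcal M$ is a nontrivial segment.

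Each $(y,\mu)\in\mathcal M$ satisfies $\langle y,J_g(\bar V)[H]\rangle=2\langle(D+\mu I)\bar V,H\rangle$ for all $H\in\mathcal W$. Since $J_g(\bar V)\mathcal W=\mathbb R^n$, the value of $\mu$ determines $y$. The segment is thus parametrized by $\mu\in[\mu_-,\mu_+]$ with $0\le\mu_-<\mu_+$, and $y=2a+\mu w$ for fixed $a,w\in\mathbb R^n$. As $\mathcal A^*y=\frac12(ye^\top+ey^\top)$, the corresponding matrices are

$$
S_\mu=S_0+\mu Q,\qquad S_0:=D-ae^\top-ea^\top,\qquad Q:=I-\tfrac12(we^\top+ew^\top). \tag{4.3}
$$

The matrix $S_\mu\bar V$ vanishes on the support of $\bar V$ for two different values of $\mu$. Hence so do $S_0\bar V$ and $Q\bar V$.

For each nonzero column, let $p_j:=\bar V_{:j}/(e^\top\bar V_{:j})$. If $\bar V_{ij}>0$, then $(S_0p_j)_i=0$, which by (4.2) reads

$$
\|z_i-\bar z(p_j)\|^2+v(p_j)=a_i+a^\top p_j .
$$

Averaging over $i$ with the weights $p_j$ gives $a^\top p_j=v(p_j)$. Every row of $\bar V$ is nonzero, so we can choose $j(i)$ with $\bar V_{i,j(i)}>0$. Then

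$$
a_i=\|z_i-\bar z(p_{j(i)})\|^2,\qquad i\in[n]. \tag{4.4}
$$

Put $S:=S_{\mu_+}$, and let $u$ be a probability vector with $u^\top Su<0$. By Lemma 3.4, $u^\top S_\mu u\ge0$ for some $\mu\in[0,\mu_+)$. The affine function $\mu\mapsto u^\top S_\mu u$ is therefore decreasing, and

$$
0\le u^\top S_0u=2v(u)-2a^\top u. \tag{4.5}
$$

Using $\|x+x'\|^2\le2\|x\|^2+2\|x'\|^2$ with (4.4) and (4.5), we get

$$
\sum_iu_i\|\bar z(u)-\bar z(p_{j(i)})\|^2\le2v(u)+2a^\top u\le4v(u)=2u^\top Du. \tag{4.6}
$$

On the other hand, $Sp_j\ge0$, $p_j^\top Sp_j=0$ and $e^\top(u-p_j)=0$. With (4.2), these give

$$
u^\top Su\ge(u-p_j)^\top S(u-p_j)=\mu_+\|u-p_j\|^2-2\|\bar z(u)-\bar z(p_j)\|^2 .
$$

Set $j=j(i)$, average with the weights $u_i$, and apply (4.6) to obtain

$$
u^\top Su\ \ge\ \mu_+\sum_iu_i\|u-p_{j(i)}\|^2-4u^\top Du. \tag{4.7}
$$

Thus $u^\top Su\ge-4u^\top Du$. This bound is trivial when $u^\top Su\ge0$, so by homogeneity it holds for all $u\ge0$. Then (3.8) gives $f(V)-f(\bar V)\ge-4f(V)$ for every feasible $V$ of every width, which proves (2).

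For (3), we have $p_j=\mathbf 1_{C_j}/|C_j|$. For $i\in C_j$, the equation $(Qp_j)_i=0$ reads $w_i+w^\top p_j=2/|C_j|$, and hence $w_i=1/|C_j|$. Let $u$ again be a probability vector with $u^\top Su<0$. The Cauchy–Schwarz inequality on each cluster gives

$$
\sum_iu_i\|u-p_{j(i)}\|^2=\|u\|^2-2\sum_{j=1}^s\frac{(u^\top\mathbf 1_{C_j})^2}{|C_j|}+w^\top u\ \ge\ w^\top u-\|u\|^2=-u^\top Qu .
$$

By (4.5), $\mu_+u^\top Qu\le u^\top Su$. Hence (4.7) yields $u^\top Su\ge-u^\top Su-4u^\top Du$. As before, it follows that $u^\top Su\ge-2u^\top Du$ for all $u\ge0$, and (3.8) proves (3). ∎

For $r\ge s+2$, a partition factor is therefore a local minimizer exactly when it solves the completely positive relaxation. In that case the partition is an optimal $k$-means clustering. The next example shows that the width $s+2$ cannot be reduced.

**Example 3.** For every $s\ge2$, we construct a suboptimal partition whose factor is a local minimizer at width $r=s+1$. First let $s=2$, and take the planar points

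$$
z_1=(5,\sqrt{89}),\quad z_2=z_3=(4,0),\quad z_4=(-5,\sqrt{89}),\quad z_5=z_6=(-4,0).
$$

Then $D_{12}=90$, $D_{14}=100$, $D_{15}=170$ and $D_{25}=64$. The factor $\bar V\in\mathbb R^{6\times3}$ of the partition $\{1,2,3\},\{4,5,6\}$ has value $240$. The partition $\{1,4\},\{2,3,5,6\}$ has value $228$.

Define $S_\mu$ by (4.3) with $a=(40,10,10,40,10,10)^\top$ and $w=e/3$. For feasible $V$ and $\mu\ge0$, the constraint $VV^\top e=e$ gives

$$
f(V)-240=\sum_jV_{:j}^\top S_\mu V_{:j}+\mu(s-\|V\|_F^2). \tag{4.8}
$$

For $u\in\mathbb R^6_+$, write $\xi_1=u_1$, $\eta_1=u_2+u_3$, $\xi_2=u_4$ and $\eta_2=u_5+u_6$. Put $\omega:=\xi_1\eta_2+\xi_2\eta_1$ and $\delta:=(u_2-u_3)^2+(u_5-u_6)^2$. Expanding the two quadratic forms gives

$$
\begin{aligned}
u^\top S_{120}u&=60\delta+8\eta_1\eta_2+40(4\omega-\xi_1\xi_2),\\
u^\top S_{180}u&=90\delta+10(2\xi_1-\eta_1-2\xi_2+\eta_2)^2+4(20\omega-3\eta_1\eta_2).
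\end{aligned}
$$

The first form is nonnegative if $\xi_k\le4\eta_k$ for some $k\in\{1,2\}$. The second is nonnegative if $\eta_k\le4\xi_k$ for some $k\in\{1,2\}$. Every $u\ge0$ satisfies at least one of these two conditions.

Let $V$ be feasible and close to $\bar V$. For $k\in\{1,2\}$, its $k$th column has $\eta_k/\xi_k$ close to $2$, so both forms are nonnegative on that column. Choose $\mu\in\{120,180\}$ so that the form is also nonnegative on the third column. Then (4.8) gives $f(V)\ge240$. Hence $\bar V$ is a local minimizer, and $f(\bar V)\ge\frac{20}{19}f^*$.

For $s>2$, add $s-2$ singleton clusters, each at squared distance at least $220$ from all other points. Set $a_i=0$ and $w_i=1$ for the new points, so that (4.8) still holds. For both values of $\mu$, the new diagonal entries of $S_\mu$ are zero and the new off-diagonal entries are at least $40$. The new terms are nonnegative, so the bounds for the three original columns remain valid. If $u\ge0$ is close to the column of a new singleton $\{i\}$ and $\varepsilon:=\sum_{l\ne i}u_l$, then $u^\top S_\mu u\ge80u_i\varepsilon-O(\varepsilon^2)\ge0$. The same conclusion follows.

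**Example 4.** For all $r\ge s\ge2$, we construct a local minimizer of rank $s$ with an arbitrarily large cost ratio. Thus rank deficiency cannot replace zero columns in Proposition 4.1. The construction adapts the familiar bad fixed points of Lloyd's method [9].

Let $C_1$ consist of $N$ copies of $(1,0)$ and $N$ copies of $(-1,0)$. Add the singleton clusters $(0,l)$ for $l\in[s-1]$. To form $\bar V$, take the $s$ normalized indicator columns, and replace the last one by $r-s+1$ copies of itself, each divided by $\sqrt{r-s+1}$. Then $\bar V$ is feasible and $f(\bar V)=4N$.

Let $V$ be feasible and close to $\bar V$. Put $c=V^\top e$ and $\zeta_j:=\bar z(V_{:j}/c_j)$. By (4.2),

$$
f(V)=2\sum_{i,j}V_{ij}c_j\|z_i-\zeta_j\|^2,\qquad\text{where }\sum_jV_{ij}c_j=1\text{ for each }i .
$$

For each $i\in C_1$, the center nearest to $z_i$ is $\zeta_1$. Hence $f(V)\ge2\sum_{i\in C_1}\|z_i-\zeta_1\|^2\ge4N$, and $\bar V$ is a local minimizer. Splitting $C_1$ by location and attaching $(0,1)$ to one half gives a partition into $s$ clusters of value $4N/(N+1)$. Therefore $f(\bar V)\ge(N+1)f^*$.

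**Remark 1.** Example 3 depends on nonnegativity as well as on the rank defect. Without a sign constraint, the directions in a zero column form a subspace. Yuan's lemma then selects a single suitable multiplier from a segment, as in [4].

**Remark 2.** Proposition 4.1 does not provide a polynomial-time algorithm. Finding a descent direction in the zero columns involves a copositivity problem.

## 5. Conclusion

The clustering model fails GNSC because of one point, and it fails extended rCRCQ by one dimension. Despite the first failure, LNSC holds up to the radius $\sqrt n$ with an explicit modulus, and the feasible set has a global error bound with an absolute constant. The second failure raises the number of zero columns needed to certify global optimality from one to two, an instance of the sharp count $\Delta+1$. We have not determined the worst cost ratio with a single zero column. It lies between $20/19$ and $5$, and between $20/19$ and $3$ for partition factors.
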